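\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\def\P{{\bf P}}
\def\E{{\bf E}}
\def\ff{\mathcal{F}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\one{{\bf 1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{A Short Proof of the Central Limit Theorem for the\\
Empirical Entropy of a Chain of Infinite Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gabrielli, Galves and Guiol (2003) studied two entropy estimators for a
chain of infinite order, both built from blocks of logarithmic length.
They showed that the conditional empirical entropy is asymptotically
normal, and that the rescaled block entropy is not. We give short,
self-contained proofs of both theorems, under weaker hypotheses. A
counting argument, which needs no mixing, reduces the first estimator to
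an ergodic average of one fixed function. A telescoping inequality
reduces this average to a martingale with bounded increments.
\end{abstract}

\section{Introduction}

The question discussed here is the following. We estimate the entropy of
a stationary source from the frequencies of the blocks of length about
$k$ in a sample of size $n$, and we let $k$ grow with $n$. Is the error
asymptotically Gaussian?

The source will be a chain of infinite order on a finite alphabet. The
law of its next symbol may depend on all the previous ones, but remote
symbols have little influence. There are two natural estimators: the
empirical entropy of a symbol given the $k$ symbols before it, and the
empirical entropy of the $k$-blocks divided by $k$.

Iosifescu (1965) obtained a central limit theorem for fixed $k$ and
asked what happens when $k$ grows. The answer is due to Gabrielli,
Galves and Guiol (2003), cited below as \cite{GGG}: it is positive for
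the first estimator and negative for the second. Large deviations were
then studied by Chazottes and Gabrielli (2005), and concentration by
Chazottes and Maldonado (2011) and Santana and Ferreira (2026). For
Markov chains of fixed order, see Kontoyiannis and Skoularidou (2016).
We know of no proof of the central limit theorem with growing $k$ other
than the original one.

That proof compares the estimator with a sum of cylinder functions of
growing range. The sum is handled with a regenerative construction of
the chain, exponential decay of correlations, a limit theorem for a
random number of summands and the Berry--Esseen inequality. The
remainder is handled with a $\chi^2$ bound, which requires a mixing
estimate that is uniform over all cylinders.

We keep the idea of comparing the estimator with a sum, but use none of
these tools. Our strategy rests on two observations. The first is that
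the conditional empirical entropy is a normalized maximal
log-likelihood. For every sample, it is at most the average of
$-\log\P(\mbox{symbol}\,|\,\mbox{past})$, up to a small error. In mean,
it cannot be much below this average, because there are few possible
empirical distributions. Together these one-sided bounds give an $L^1$
bound (Lemma \ref{count}). The second observation is that each step of
the chain decreases a suitably weighted sum of the variations of a
function by at least the oscillation of that function (Lemma
\ref{tele}). This yields at once the martingale approximation and every
variance bound we need. No result about chains of infinite order is
quoted in the proofs.

Both observations have ancestors. Summing maximal likelihoods is a
device from universal coding (Shtarkov 1987). The work closest to Lemma
\ref{count} is Theorem 2 of Han et al.\ (2018), where coding is used to
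bound the bias of the empirical entropy of a Markov chain without any
mixing assumption. Kontoyiannis (1997) derived Gaussian fluctuations of
code lengths by comparing them with the true log-likelihood. The count
of empirical distributions and the pathwise bound both appear in
Chazottes and Gabrielli (2005), at the scale of large deviations. Lemma
\ref{tele} starts from an inequality of the type introduced by Doeblin
and Fortet (1937). Estimates like its conclusion were obtained by
coupling and renewal theory in Bressaud, Fern\'andez and Galves (1999);
see also Chazottes, Gallo and Takahashi (2020). Our weights are the
inverse escape probabilities of the auxiliary Markov chain of Bressaud
et al. The martingale approximation is that of Gordin (1969), and the
martingale limit theorem, whose short proof we include, goes back to
L\'evy (see Billingsley 1961). The contribution of this note is the
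telescoping proof of Lemma \ref{tele} and the direct route from these
ingredients to the theorems of \cite{GGG}.

Section \ref{defi} fixes the notation and states the results. Section
\ref{sclt} treats ergodic sums, Section \ref{scond} the conditional
empirical entropy, and Section \ref{sblock} the block entropy.

\section{Definitions and main results}\label{defi}

Let $X=(X_i)_{i\in\Z}$ be a stationary process with values in a finite
alphabet $A$, $|A|\ge2$. We write $a_m^n$ for $(a_m,\dots,a_n)$, $\nu_k$
for the law of $X_1^k$, and $\ff_i$ for $\sigma(X_j:j\le i)$.

For a probability $\mu$ on $A^{k+1}$, let $\mu(\,\cdot\,|a_1^k)$ be the
conditional law of the last symbol given the first $k$. We take it
uniform when the conditioning event has probability zero. With
$0\log0=0$, set
\[
H(\mu)=-\sum_{a_1^{k+1}}\mu(a_1^{k+1})\log\mu(a_1^{k+1}),\qquad
h(\mu)=-\sum_{a_1^{k+1}}\mu(a_1^{k+1})\log\mu(a_{k+1}|a_1^k).
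\]
Put $H_k=H(\nu_k)$ and $h_k=h(\nu_{k+1})$. Then
$H_k=h_0+\dots+h_{k-1}$, and $h_k$ decreases to the entropy $h$ of the
process. The empirical distribution and the two empirical entropies are
\[
\hat\nu_{k,n}(a_1^k)=\frac1{n-k+1}\sum_{i=1}^{n-k+1}
\one(X_i^{i+k-1}=a_1^k),
\]
\[
\hat H_{k,n}=H(\hat\nu_{k,n}),\qquad \hat h_{k,n}=h(\hat\nu_{k+1,n}).
\]

A \emph{history} is a sequence $x=(x_i)_{i\le0}$ of symbols, and $xa$ is
the history obtained by appending $a$ to $x$. Histories form a compact
space in the product topology. We write $x\sim_m y$ if $x$ and $y$ have
the same last $m$ symbols; for $m=0$ this is no restriction. The
following conditions are those of \cite{GGG}.
\begin{itemize}
\item[(A)] Every finite string has positive probability.
\item[(B)] The limit $\nu(a|x)=\lim_m\nu_{m+1}(a|x_{-m+1}^0)$ exists for
every symbol $a$ and every history $x$.
\item[(C)] The numbers
\[
\gamma_m=\sup_{a\in A}\ \sup_{x\sim_m y}
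\left|\frac{\nu(a|x)}{\nu(a|y)}-1\right|,\qquad m\ge0,
\]
are well defined and finite, and decrease to $0$.
\end{itemize}
In \cite{GGG} it is also assumed that $\gamma_m\le Me^{-cm}$. We only
need
\begin{itemize}
\item[(D)] $\sum_m\gamma_m<\infty$.
\end{itemize}

For a bounded measurable function $f$ of the history, set
$T_if=f(X_{-\infty}^i)$, $\E[f]=\E[T_0f]$, and
\[
S_n(f)=\sum_{i=1}^n(T_if-\E[f]),\qquad
\sigma_f^2=\lim_{n\to\infty}\frac1n\E[S_n(f)^2]
\]
when the limit exists. The variations of $f$ and their sum are
\[
w_m(f)=\sup_{x\sim_m y}|f(x)-f(y)|,\qquad W(f)=\sum_{m\ge0}w_m(f).
\]
(The variation $v_m$ of \cite{GGG} is $w_{m+1}$.) We shall use the
functions
\[
\phi(xa)=-\log\nu(a|x),\qquad
\phi_k(xa)=-\log\nu_{k+1}(a|x_{-k+1}^0).
\]
By (C), $w_{m+1}(\phi)\le\gamma_m$. Hence $\phi$ is bounded, and (D)
gives $W(\phi)<\infty$.

By (B) and martingale convergence,
$\P(X_i=a|\ff_{i-1})=\nu(a|X_{-\infty}^{i-1})$ almost surely. So
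$\nu_{k+1}(a|x_{-k+1}^0)$ is an average of the numbers $\nu(a|y)$ with
$y\sim_k x$, and (C) gives
\begin{equation}\label{approx}
\frac1{1+\gamma_k}\le\frac{\nu(a|x)}{\nu_{k+1}(a|x_{-k+1}^0)}
\le1+\gamma_k,\qquad\|\phi_k-\phi\|_\infty\le\gamma_k .
\end{equation}
Since $\E[\phi_k]=h_k$, it follows that $\E[\phi]=h$ and
$0\le h_k-h\le\gamma_k$.

We can now state the results. Throughout, $\mathcal N(0,0)$ denotes the
point mass at $0$.

\begin{theorem}\label{main}
Assume (A)--(D). Then $\sigma_\phi^2$ exists and is finite. If the
integers $k(n)$ satisfy
\begin{equation}\label{window}
\sqrt n\,\gamma_{k(n)}\to0\qquad\mbox{and}\qquad
\frac{|A|^{k(n)}\log n}{\sqrt n}\to0,
\end{equation}
then
\[
\sqrt n\,\big(\hat h_{k(n),n}-h\big)
\stackrel{\mathcal D}{\longrightarrow}\mathcal N(0,\sigma_\phi^2).
\]
In particular, if $\sigma_\phi^2=0$, the left hand side tends to $0$ in
probability.
\end{theorem}

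\noindent{\bf Remarks.}
{\it Theorem 2.1 of \cite{GGG} assumes $\gamma_m\le Me^{-cm}$ with
$c>\log|A|$, and
\[
\frac1{2c}<\liminf\frac{k(n)}{\log n}\le
\limsup\frac{k(n)}{\log n}<\frac1{2\log|A|}.
\]
These assumptions imply (D) and (\ref{window}), so both cases of that
theorem are contained in Theorem \ref{main}. For a Markov chain of order
$m$, the first condition in (\ref{window}) holds once $k(n)\ge m$.

If $k(n)\to\infty$, the first condition can be relaxed to
$\sqrt n\,\gamma_{k(n)}^2\to0$; this is proved at the end of Section
\ref{scond}. In the exponential case one may therefore take
$c>\frac12\log|A|$ and replace $1/(2c)$ by $1/(4c)$.}

\begin{theorem}\label{neg}
Assume (A)--(D) and $\gamma_0>0$. Then
$\mathcal E=\sum_{j\ge0}(h_j-h)$ is positive and finite. If
$k(n)\to\infty$ and $\limsup k(n)/\log n<1/(2\log|A|)$, then
\begin{equation}\label{excess}
\hat H_{k(n),n}-k(n)h\longrightarrow\mathcal E\qquad\mbox{in }L^1 .
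\end{equation}
Consequently, if $q(n)>0$ and $q(n)/k(n)\to\alpha\in[0,+\infty]$, then
\[
q(n)\left(\frac{\hat H_{k(n),n}}{k(n)}-h\right)
\stackrel{\P}{\longrightarrow}\alpha\,\mathcal E\in[0,+\infty].
\]
\end{theorem}

\noindent{\bf Remark.}
{\it The cases $\alpha=0$, $0<\alpha<\infty$ and $\alpha=+\infty$ are
the three assertions of Theorem 2.2 of \cite{GGG}.}

\medskip
The last statement contains Theorem 2.3 of \cite{GGG}, without its
restriction $k(n)^8/n\to0$. For Theorem \ref{main} we need only the case
$f_k=\phi$.

\begin{theorem}\label{clt}
Assume (A)--(D). Let $f_k$ be bounded functions of the history such that
$\|f_k-\phi\|_\infty\to0$ and $w_{m+1}(f_k)\le M\gamma_m$ for some
constant $M$ and all $k,m\ge0$. Then, for every sequence
$k(n)\to\infty$,
\[
\frac{S_n(f_{k(n)})}{\sqrt n}
\stackrel{\mathcal D}{\longrightarrow}\mathcal N(0,\sigma_\phi^2).
\]
\end{theorem}

\section{Proof of Theorem \ref{clt}}\label{sclt}

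Define the transition operator $\Pi$ and the constant $\Gamma$ by
\[
\Pi f(x)=\sum_{a\in A}\nu(a|x)f(xa),\qquad
\Gamma=\prod_{m\ge0}(1+\gamma_m)<\infty .
\]
The operator $\Pi$ preserves continuity, and
$\E[T_if|\ff_{i-1}]=T_{i-1}\Pi f$.

\begin{lemma}\label{tele}
If $W(f)<\infty$, then $\sum_{j\ge0}w_0(\Pi^jf)\le\Gamma\,W(f)$.
\end{lemma}

\begin{proof}
Let $x\sim_m y$. By (C), the numbers
$r(a)=(1+\gamma_m)\nu(a|y)-\nu(a|x)$ are nonnegative, and their sum is
$\gamma_m$. We have
\begin{align*}
(1+\gamma_m)\big(\Pi f(y)-\Pi f(x)\big)
={}&\sum_a\nu(a|x)\big(f(ya)-f(xa)\big)\\
&+\sum_a r(a)\big(f(ya)-\Pi f(x)\big).
\end{align*}
Since $xa\sim_{m+1}ya$ and $\Pi f(x)$ is an average of values of $f$,
\begin{equation}\label{df}
(1+\gamma_m)\,w_m(\Pi f)\le w_{m+1}(f)+\gamma_m\,w_0(f).
\end{equation}
Let $p_m=\prod_{j\ge m}(1+\gamma_j)$, which decreases from $\Gamma$ to
$1$. Multiplying (\ref{df}) by $p_{m+1}$ gives
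\[
p_m\,w_m(\Pi f)\le p_{m+1}\,w_{m+1}(f)+(p_m-p_{m+1})\,w_0(f).
\]
Sum over $m\ge0$ and write $V(f)=\sum_mp_mw_m(f)$. The result is
\[
V(\Pi f)\le V(f)-\Gamma w_0(f)+(\Gamma-1)w_0(f)=V(f)-w_0(f).
\]
Applying this to $f,\Pi f,\Pi^2f,\dots$ and adding, we get
$\sum_jw_0(\Pi^jf)\le V(f)\le\Gamma W(f)$.
\end{proof}

\begin{lemma}\label{mart}
If $W(f)<\infty$, then for all $n\ge1$
\begin{equation}\label{var}
\|S_n(f)\|_{L^2}\le3\,\Gamma\,W(f)\sqrt n .
\end{equation}
Moreover $\sigma_f^2$ exists, is finite, and
$S_n(f)/\sqrt n\stackrel{\mathcal D}{\to}\mathcal N(0,\sigma_f^2)$.
\end{lemma}

\begin{proof}
By stationarity $\E[\Pi^jf]=\E[f]$, so
$\|\Pi^jf-\E[f]\|_\infty\le w_0(\Pi^jf)$. By Lemma \ref{tele}, the
series
\[
u=\sum_{j\ge0}\big(\Pi^jf-\E[f]\big)
\]
converges uniformly to a continuous function with
$\|u\|_\infty\le\Gamma W(f)$. Clearly $u-\Pi u=f-\E[f]$. Hence
\[
S_n(f)=\sum_{j=1}^nD_j+T_0\Pi u-T_n\Pi u,\qquad
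D_j=T_ju-\E[T_ju|\ff_{j-1}].
\]
The $D_j$ are bounded stationary martingale differences with
$\E[D_j^2]\le\|u\|_\infty^2$, and the two boundary terms are each at
most $\|u\|_\infty$ in absolute value. Orthogonality gives (\ref{var})
and $\sigma_f^2=\E[D_1^2]$.

It remains to prove the limit theorem for $\sum_jD_j$. We have
$\E[D_j^2|\ff_{j-1}]=T_{j-1}g$, where $g=\Pi(u^2)-(\Pi u)^2$. Being
continuous, $g$ is a uniform limit of functions of finitely many
symbols, and (\ref{var}) applies to each of these. Therefore
$\frac1n\sum_{j=1}^nT_{j-1}g\to\E[g]=\sigma_f^2$ in $L^2$. Fix $t\in\R$.
For large $n$, Taylor's formula gives
\[
c_j:=\E\big[e^{itD_j/\sqrt n}\,\big|\,\ff_{j-1}\big]
=\exp\Big(-\frac{t^2}{2n}T_{j-1}g+O(n^{-3/2})\Big),
\]
with a nonrandom bound on the error. Thus the variables
$Z_n=(c_1\cdots c_n)^{-1}$ are uniformly bounded and tend to
$e^{t^2\sigma_f^2/2}$ in probability. Successive conditioning shows that
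\[
\E\big[Z_n\,e^{it(D_1+\dots+D_n)/\sqrt n}\big]=1 .
\]
Hence $\E[e^{it(D_1+\dots+D_n)/\sqrt n}]\to e^{-t^2\sigma_f^2/2}$, and
L\'evy's continuity theorem finishes the proof.
\end{proof}

We now prove Theorem \ref{clt}. For each $m$ we have
$w_m(f_k-\phi)\le2\|f_k-\phi\|_\infty\to0$, and also
$w_{m+1}(f_k-\phi)\le(M+1)\gamma_m$. By (D) and dominated convergence,
$W(f_k-\phi)\to0$. By (\ref{var}), $S_n(f_{k(n)}-\phi)/\sqrt n\to0$ in
$L^2$. The theorem follows from Lemma \ref{mart} applied to $\phi$.
\qed

\section{Proof of Theorem \ref{main}}\label{scond}

For $0\le k<n$, write
\[
N=n-k,\qquad L=\frac1N\sum_{i=k+1}^nT_i\phi .
\]
The next lemma does not use (D) or the previous section.

\begin{lemma}\label{count}
Under (A)--(C),
\[
\E\big|\hat h_{k,n}-L\big|\le2\gamma_k+\frac{|A|^{k+1}\log(n+1)}{N}.
\]
\end{lemma}

\begin{proof}
Write $\hat\nu=\hat\nu_{k+1,n}$ and $\hat h=\hat h_{k,n}$. Relative
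entropy is nonnegative. Applying this to the pair
$\hat\nu(\cdot|a_1^k)$, $\nu_{k+1}(\cdot|a_1^k)$ for each $a_1^k$, and
then using (\ref{approx}), we obtain
\begin{equation}\label{upper}
\hat h\le-\sum_{a_1^{k+1}}\hat\nu(a_1^{k+1})\log\nu_{k+1}(a_{k+1}|a_1^k)
=\frac1N\sum_{i=k+1}^nT_i\phi_k\le L+\gamma_k .
\end{equation}

For the other direction, associate with each probability $\mu$ on
$A^{k+1}$ the Markov likelihood
\[
Q_\mu(a_1^n)=\prod_{i=k+1}^n\mu(a_i|a_{i-k}^{i-1}).
\]
For fixed $a_1^k$, its sum over $a_{k+1}^n$ is $1$. Grouping equal
factors shows that $e^{-N\hat h}=Q_{\hat\nu}(X_1^n)$. Now $\hat\nu$
belongs to the set $\mathcal T$ of probabilities on $A^{k+1}$ whose
values are multiples of $1/N$, and $|\mathcal T|\le(n+1)^{|A|^{k+1}}$.
Moreover $e^{-NL}=\prod_{i=k+1}^n\nu(X_i|X_{-\infty}^{i-1})$ is the
conditional probability, given $\ff_k$, of the observed string
$X_{k+1}^n$. Therefore
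\[
\E\big[e^{N(L-\hat h)}\big|\ff_k\big]
\le\sum_{\mu\in\mathcal T}\E\big[e^{NL}Q_\mu(X_1^n)\big|\ff_k\big]
=\sum_{\mu\in\mathcal T}\sum_{a_{k+1}^n}Q_\mu(X_1^ka_{k+1}^n)
=|\mathcal T|.
\]
By Jensen's inequality,
\begin{equation}\label{lower}
\E[L-\hat h]\le\frac{|A|^{k+1}\log(n+1)}{N}.
\end{equation}
By (\ref{upper}), $|L-\hat h|\le L-\hat h+2\gamma_k$. Taking
expectations and using (\ref{lower}) proves the lemma.
\end{proof}

Take $k=k(n)$ satisfying (\ref{window}). Then $k=O(\log n)$, so
$N/n\to1$, and Lemma \ref{count} gives
$\sqrt n\,(\hat h_{k,n}-L)\to0$ in $L^1$. By stationarity, $L-h$ has the
law of $S_N(\phi)/N$. By Lemma \ref{mart}, $\sigma_\phi^2$ exists and is
finite, and
$\sqrt n\,(L-h)\stackrel{\mathcal D}{\to}\mathcal N(0,\sigma_\phi^2)$.
This proves Theorem \ref{main}. \qed

\medskip
We end the section with the improvement announced after Theorem
\ref{main}, which is not used elsewhere. Suppose that
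$k=k(n)\to\infty$, that $\sqrt n\,\gamma_k^2\to0$, and that the second
condition in (\ref{window}) holds. The number $h_k-h$ is the mean
relative entropy of $\nu(\cdot|X_{-\infty}^0)$ with respect to
$\nu_{k+1}(\cdot|X_{-k+1}^0)$. The inequality
$\sum p\log(p/q)\le\sum q\,(p/q-1)^2$ and (\ref{approx}) give
$h_k-h\le\gamma_k^2$. Let $L'=\frac1N\sum_{i=k+1}^nT_i\phi_k$. By
(\ref{upper}), $L'\ge\hat h_{k,n}$, so (\ref{lower}) gives
\[
\E|L'-\hat h_{k,n}|=h_k-h+\E[L-\hat h_{k,n}]=o(n^{-1/2}).
\]
Theorem \ref{clt} applies to the functions $\phi_k$, since
$w_{m+1}(\phi_k)$ vanishes for $m\ge k$ and is at most
$\gamma_m+2\gamma_k\le3\gamma_m$ for $m<k$. As
$N(L'-h_k)=S_n(\phi_k)+O(k)$, we get
$\sqrt n\,(L'-h_k)\stackrel{\mathcal D}{\to}\mathcal N(0,\sigma_\phi^2)$.
The same limit therefore holds for $\sqrt n\,(\hat h_{k,n}-h)$.

\section{Proof of Theorem \ref{neg}}\label{sblock}

We treat the bias and the random error separately.

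\begin{lemma}\label{bias}
Under the hypotheses of Theorem \ref{neg}, $0<\mathcal E<\infty$, and
$H_k-kh\to\mathcal E$ as $k\to\infty$.
\end{lemma}

\begin{proof}
We have $H_k-kh=\sum_{j<k}(h_j-h)$ with $0\le h_j-h\le\gamma_j$. By (D),
only the positivity of $\mathcal E$ needs proof. The term $h_0-h$ is the
mean relative entropy of $\nu(\cdot|X_{-\infty}^0)$ with respect to
$\nu_1$. If it vanished, then $\nu(\cdot|x)=\nu_1$ for almost every $x$.
By (A) such histories are dense, and by (C) the map
$x\mapsto\nu(\cdot|x)$ is continuous. The equality would then hold for
all $x$, contradicting $\gamma_0>0$.
\end{proof}

The second lemma passes from block frequencies to block entropies by
continuity. This is a standard step; see Talata (2013) for related
estimates.

\begin{lemma}\label{block}
Under the hypotheses of Theorem \ref{neg},
$\E|\hat H_{k(n),n}-H_{k(n)}|\to0$.
\end{lemma}

\begin{proof}
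Write $k=k(n)$. The function $f(x)=\one(x_{-k+1}^0=a_1^k)$ has
$W(f)\le k$. By (\ref{var}) and stationarity,
\[
\E|\hat\nu_{k,n}(a_1^k)-\nu_k(a_1^k)|\le\frac{3\Gamma k}{\sqrt{n-k+1}}.
\]
Choose $\beta<1$ with $\limsup k\log|A|/\log n<\beta/2$. The function
$t\log t$ is $\beta$-H\"older on $[0,1]$, say with constant $M_\beta$,
because its derivative lies in $L^p(0,1)$ for every finite $p$. Summing
over $a_1^k$ and using Jensen's inequality,
\[
\E|\hat H_{k,n}-H_k|\le M_\beta\,|A|^k
\left(\frac{3\Gamma k}{\sqrt{n-k+1}}\right)^{\beta}.
\]
This tends to $0$ by the choice of $\beta$.
\end{proof}

Lemmas \ref{bias} and \ref{block} give (\ref{excess}). The last
assertion of Theorem \ref{neg} follows from $0<\mathcal E<\infty$ and
the identity
\[
q(n)\left(\frac{\hat H_{k(n),n}}{k(n)}-h\right)
=\frac{q(n)}{k(n)}\big(\hat H_{k(n),n}-k(n)h\big).
\]
This completes the proof. \qed

\begin{thebibliography}{99}

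\bibitem{Bil} P. Billingsley (1961). The Lindeberg--L\'evy theorem for
martingales. \emph{Proc. Amer. Math. Soc.} {\bf 12}, 788--792.

\bibitem{BFG} X. Bressaud, R. Fern\'andez and A. Galves (1999). Decay of
correlations for non H\"olderian dynamics. A coupling approach.
\emph{Electron. J. Probab.} {\bf 4}, paper 3.

\bibitem{CG} J.-R. Chazottes and D. Gabrielli (2005). Large deviations
for empirical entropies of $g$-measures. \emph{Nonlinearity} {\bf 18},
2545--2563.

\bibitem{CGT} J.-R. Chazottes, S. Gallo and D. Y. Takahashi (2020).
Optimal Gaussian concentration bounds for stochastic chains of unbounded
memory. arXiv:2001.06633.

\bibitem{CM} J.-R. Chazottes and C. Maldonado (2011). Concentration
bounds for entropy estimation of one-dimensional Gibbs measures.
\emph{Nonlinearity} {\bf 24}, 2371--2381.

\bibitem{DF} W. Doeblin and R. Fortet (1937). Sur des cha\^{\i}nes \`a
liaisons compl\`etes. \emph{Bull. Soc. Math. France} {\bf 65}, 132--148.

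\bibitem{GGG} D. Gabrielli, A. Galves and D. Guiol (2003). Fluctuations
of the empirical entropies of a chain of infinite order. \emph{Math.
Phys. Electron. J.} {\bf 9}, paper 5. arXiv:cond-mat/0308508.

\bibitem{Gor} M. I. Gordin (1969). The central limit theorem for
stationary processes. \emph{Soviet Math. Dokl.} {\bf 10}, 1174--1176.

\bibitem{Han} Y. Han, J. Jiao, C.-Z. Lee, T. Weissman, Y. Wu and T. Yu
(2018). Entropy rate estimation for Markov chains with large state
space. \emph{Advances in Neural Information Processing Systems}
{\bf 31}. arXiv:1802.07889.

\bibitem{Ios} M. Iosifescu (1965). Sampling entropy for random
homogeneous systems with complete connections. \emph{Ann. Math.
Statist.} {\bf 36}, 1433--1436.

\bibitem{Kon} I. Kontoyiannis (1997). Second-order noiseless source
coding theorems. \emph{IEEE Trans. Inform. Theory} {\bf 43}, 1339--1341.

\bibitem{KS} I. Kontoyiannis and M. Skoularidou (2016). Estimating the
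directed information and testing for causality. \emph{IEEE Trans.
Inform. Theory} {\bf 62}, 6053--6067.

\bibitem{SF} J. O. Santana and R. F. Ferreira (2026). Concentration of
empirical entropy and transfer entropy for non-regular chains with
unbounded memory. arXiv:2609.32713.

\bibitem{Sht} Yu. M. Shtarkov (1987). Universal sequential coding of
single messages. \emph{Problems Inform. Transmission} {\bf 23},
175--186.

\bibitem{Tal} Zs. Talata (2013). Divergence rates of Markov order
estimators and their application to statistical estimation of stationary
ergodic processes. \emph{Bernoulli} {\bf 19}, 846--885.

\end{thebibliography}

\end{document}
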